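# Robust PAC Learning to Sample: Generating from Halfspaces with Contaminated Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC learning to sample, a learner sees uniformly random strings from an unknown language $L\subseteq\{0,1\}^n$. It must output a generator that is close in total variation to the uniform distribution on $L$. The principal class known to be learnable in polynomial time is the class of halfspaces [DDS15]. That algorithm, like the recent oracle reductions of Kalavasis, Li and Zampetakis [KLZ26], assumes clean examples. The latter work asks what is possible beyond the realizable setting.

We show that halfspaces can be learned to sample when the examples come from an arbitrary distribution within total variation distance $\eta$ of the target. We make no assumption on the weights or on the size of the language. For every fixed $\gamma>0$, we give a polynomial-time algorithm with error $\eta^{1-\gamma}\operatorname{polylog}(n)$. In quasi-polynomial time we obtain the dimension-free error $O(\eta\log^2(1/\eta))$, so a constant fraction of the data may be adversarial. The method also gives a fully polynomial-time robust classifier for halfspaces under every known product distribution on the cube, with error $O_\gamma(\eta^{1-\gamma})$.

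The algorithms use no online, ERM or SQ learner. They estimate the marginals of the target on a few random blocks of coordinates and then assemble these marginals into a sampler.

## 1 Introduction

The model of language generation in the limit [KM24] asks whether a learner can eventually produce new valid strings from positive examples. Kalavasis, Li and Zampetakis [KLZ26] propose to study the computational side of this question in the model of De, Diakonikolas and Servedio [DDS15]. There the examples are uniform over the language and the generator is judged in total variation. A successful generator must therefore avoid hallucinations and also cover the language.

The known algorithms in this model trust their data. They maintain a hypothesis that contains the examples, and shrink it using negative examples that they generate themselves. A real corpus, however, contains invalid strings and omits some kinds of valid ones. A learner that uses $N$ examples automatically tolerates a contamination rate of order $1/N$, which for halfspaces is inverse polynomial in $n$. This leads to our question:

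> *Can a language of exponentially small mass be efficiently learned to sample from contaminated examples?*

Robust classification does not answer it. Its guarantees are additive, so they are met by the empty hypothesis whenever the language is small. We answer the question for halfspaces.

## 2 The Contaminated Language Generation Model

A *halfspace language* is a nonempty set
$$L=\{x\in\{0,1\}^n:\langle w,x\rangle\le\theta\},$$
where $w\in\mathbb R^n$ and $\theta\in\mathbb R$ are arbitrary. We write $U_L$ for the uniform distribution on $L$.

**Definition 1 (Robust PAC Learning to Sample).** The learner receives $\eta\in(0,1/100]$ and i.i.d. examples from an unknown distribution $D$. It is promised that $\mathrm{TV}(D,U_L)\le\eta$ for an unknown language $L$ in the class. It *achieves error* $\varepsilon$ if, with probability at least $9/10$, it outputs a sampler whose law $Q$ satisfies $\mathrm{TV}(Q,U_L)\le\varepsilon$.

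The adversary chooses $D$ before the examples are drawn, and may both add and remove mass. As in [KLZ26], $Q$ is the law of the sampler after the training set is fixed, so memorization does not help.

For $\eta\ge2^{-n}$, error $\Omega(\eta)$ is unavoidable. Indeed, all initial segments of the lexicographic order are halfspaces, and two of them are at distance between $\eta/2$ and $\eta$.

## 3 Main Results

**Result I.** Halfspaces can be robustly learned to sample in polynomial time.

**Informal Theorem 1 (See Theorem 7).** *For every fixed $\gamma>0$, there is a $\operatorname{poly}(n/\eta)$-time algorithm that learns to sample halfspace languages with error $\eta^{1-\gamma}\operatorname{polylog}(n)$.*

The tolerable contamination rate thus improves from inverse polynomial to inverse polylogarithmic. With clean data one may take $\eta$ as small as desired, which recovers the polynomial-time learnability proved in [DDS15].

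**Result II.** With more time, the error is independent of the dimension and optimal up to a factor $\log^2(1/\eta)$.

**Informal Theorem 2 (See Theorem 8).** *There is a quasi-polynomial-time algorithm that learns to sample halfspace languages with error $O(\eta\log^2(1/\eta))$.*

**Result III.** The method also has a consequence for ordinary classification.

**Informal Theorem 3 (See Theorem 9).** *For every fixed $\gamma>0$ and every known product distribution on the cube, halfspaces can be learned from $\eta$-contaminated labeled examples in $\operatorname{poly}(n/\eta)$ time with error $O_\gamma(\eta^{1-\gamma})$.*

We do not obtain polynomial time and dimension-free error simultaneously for learning to sample. Our hypotheses are also improper: they are not halfspaces.

### 3.1 Technical Overview

Write $P=U_L$. We begin with two approaches that do not suffice.

**Consistent Hypotheses.** The reductions of [DDS15, KLZ26] look for small hypotheses containing the examples. A few invalid examples can force every such halfspace to be exponentially larger than $L$.

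**Robust Classification.** The robust learners for the uniform distribution [CKSV26, NOR26] run in time polynomial in the inverse additive error. We would need additive error below $|L|/2^n$. One can tilt the uniform distribution towards $L$, but then $P$ is no longer the reference distribution conditioned on a halfspace.

**Our Approach.** We never estimate the weight vector. The algorithm rests on three facts.

First, $P\le\operatorname{poly}(n)\,\mu^\star$ for some product distribution $\mu^\star$. A filter on pairs of examples robustly finds a product distribution $\mu$ with $P\le K\mu$ on almost all of $P$, where $\log K$ is polylogarithmic. We cannot afford to lose a factor $K$ in the error. The remaining steps lose only powers of $\log K$.

Second, split the coordinates into $m$ random blocks. For *any* distribution bounded by $K\mu$, the density of its marginal on a block is within $(O(\log K)/m)^{d/2}$ of a degree-$d$ polynomial in $L^1(\mu)$. This holds however biased $\mu$ is, which matters because the strings of $L$ may be very sparse. A linear program estimates these polynomials robustly.

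Third, two assignments to a block have *nested* sets of completions in $L$. If their marginal probabilities are nearly equal, then so are their sets of completions. Hence one number summarizes a block, and two blocks can be merged using a two-dimensional histogram.

Merging all blocks along a balanced tree multiplies the average block error by $O(m^2)$. A large constant $d$ makes the approximation error small enough to absorb this loss.

> **Algorithm 1 (informal).**
> 1. Find a product distribution $\mu$ that approximately dominates the target (Section 5.2).
> 2. Reweight the examples so that their low-degree moments match those of a bounded function under $\mu$. Read off a degree-$d$ polynomial $h$ (Section 5.4).
> 3. Partition the coordinates at random, and estimate each block marginal from $h$.
> 4. Merge the blocks in pairs, and generate by descending the resulting tree (Section 5.5).

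## 4 Related Work

**Learning from Satisfying Assignments.** The model, the halfspace algorithm and the notion of a densifier are due to [DDS15]. Continuous versions appear in [CDS20], and [KLZ26] study which learning oracles the reduction needs. These works treat clean examples. To our knowledge, no earlier polynomial or quasi-polynomial algorithm for halfspace languages tolerates more than inverse-polynomial contamination.

**Robust Learning of Halfspaces.** Polynomial regression learns halfspaces agnostically in time $n^{\operatorname{poly}(1/\varepsilon)}$ under the uniform distribution [KKMS08] and under all product distributions [BOW10]. On the uniform cube, [CKSV26] obtain error $\eta^{\Omega(1)}$ in fully polynomial time. The paper [NOR26] improves this to $\widetilde O(\eta)$, and also treats label noise under distributions satisfying certain regularity conditions. Theorem 9 is weaker than that result on the uniform cube, but places no restriction on the biases. All of these guarantees are additive.

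**Techniques.** Several of our steps adapt known ideas.

- Exponential tilting is the basis of maximum-entropy methods for counting integer points [BH10]. Our filter is a variant of the spectral filter of [DKK+16].
- Bounding the effect of outliers by high moments and Hölder's inequality follows [HL18, KSS18]. Our linear program is in the spirit of dense model theorems [RTTV08] and of polynomial outlier removal [KSV25].
- The $L^p$-boundedness of low-degree projections on product spaces, which is Lemma 4(b), is due to Bourgain [Bou80]. The use of a complex noise parameter goes back to Pisier [Pis82].
- Nested completions underlie the monotone branching programs of [MZ13]. In [GKM10] they are used for counting and for learning with membership queries. Merging states with similar conditional probabilities appears in boosting [MM02].

## 5 Algorithms for Robust PAC Learning to Sample

### 5.1 Background

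We assume $n\ge3$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides absolute constants. We count arithmetic operations and ignore numerical rounding.

Let $\mu$ be a product distribution with means $\xi_i\in(0,1)$. The functions
$$\chi_S(x)=\prod_{i\in S}\frac{x_i-\xi_i}{\sqrt{\xi_i(1-\xi_i)}}$$
form an orthonormal basis of $L^2(\mu)$. For $g=\sum_S\widehat g(S)\chi_S$, let $g^{=j}$ be the part of degree $j$, and let $\Pi_dg=\sum_{j\le d}g^{=j}$. For $T\subseteq[n]$, let
$$g_T=\mathbb E_\mu[g\mid x_T]=\sum_{S\subseteq T}\widehat g(S)\chi_S .$$
If $P=g\mu$, then the marginal of $P$ on $T$ is $P_T=g_T\mu_T$. The norms $\|\cdot\|_p$ refer to $\mu$. A *$t$-random* set contains each coordinate independently with probability $t$.

### 5.2 A Robust Densifier

We first show that a dominating product distribution exists.

**Lemma 2 (Product Envelope).** *There is an absolute constant $c$ such that every halfspace language $L$ satisfies $U_L\le n^c\mu^\star$ for some product distribution $\mu^\star$.*

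*Proof.* After flipping coordinates and increasing $\theta$ slightly, we may assume that $w\ge0$ and $\theta>0$. Put $B=2+2\log n$. For $\lambda\ge0$, let $s(x)=\lambda\langle w,x\rangle$ and $\mu^\star(x)\propto e^{-s(x)}$. Then
$$\mathbb E_{\mu^\star}s=\sum_i\frac{\lambda w_i}{1+e^{\lambda w_i}}\le n.$$
By continuity, we can choose $\lambda>0$ so that $\lambda\theta-\mathbb E_{\mu^\star}s=B$.

Call $i$ heavy if $\lambda w_i>B$. A heavy coordinate equals $1$ with probability at most $1/(2n)$, and it contributes at most $1/n$ to $\mathbb E_{\mu^\star}s$. Let $\mu'$ be $\mu^\star$ conditioned on all heavy coordinates being $0$. It is a product distribution with $\mu'\le2\mu^\star$. Under $\mu'$ we have $0\le s\le nB$, and the mean $s_0$ of $s$ lies in $[\lambda\theta-B-1,\lambda\theta-B]$.

Draw $X,Y\sim\mu'$ independently. Apply Markov's inequality to $s$ and to $nB-s$. With probability at least $(nB+1)^{-2}$, we have both $s(X)\le s_0+1$ and $s(Y)\ge s_0-1$.

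Now change $X$ into $Y$ one coordinate at a time. Each step changes $s$ by at most $B$. So on the above event, one of the $n+1$ hybrids satisfies $|s-s_0|\le B$. Every hybrid has law $\mu'$. Hence the set $V=\{x:\lambda\theta-2B-1\le s(x)\le\lambda\theta\}\subseteq L$ satisfies
$$\mu^\star(V)\ge\frac1{2(n+1)(nB+1)^2}.$$

For $x\in L$ and $y\in V$ we have $\mu^\star(y)\le e^{2B+1}\mu^\star(x)$. Summing over $y$ gives $\mu^\star(V)\le|L|e^{2B+1}\mu^\star(x)$, which proves the lemma. ∎

**Proposition 3 (Robust Densifier).** *Let $P=U_L$ for a halfspace language $L$, and let $\mathrm{TV}(D,P)\le\eta\le1/100$. From examples of $D$, one can compute in polynomial time a product distribution $\mu$ with means in $[1/n,1-1/n]$ such that, with probability at least $0.99$,*
$$\Pr_{x\sim P}[P(x)>K\mu(x)]\le\eta,\qquad\text{where }\log K=O(\log n\cdot\log(n/\eta)).$$

*Proof.* Let $\Lambda$ be a sufficiently large constant multiple of $\log n$. For $v\in\mathbb R^n$, call a pair $(x,y)$ *$v$-bad* if
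$$\langle v,x-y\rangle^2>\Lambda\sum_iv_i^2(x_i-y_i)^2 .$$
Let $x,y\sim\mu^\star$ be independent, and condition on the set of coordinates where they differ. On that set, the differences $x_i-y_i$ are independent uniform signs. By Hoeffding's inequality and Lemma 2, a pair drawn from $P\otimes P$ is therefore $v$-bad with probability at most $2n^{2c}e^{-\Lambda/2}\le1/(6n^2)$.

**The sample.** Draw $N=\operatorname{poly}(n)$ examples $x^a\sim D$, and couple them with clean examples $X^a\sim P$. With probability at least $0.99$, the following hold.

1. The set $\mathcal O=\{a:x^a\ne X^a\}$ has size at most $N/50$.
2. The mean of the clean examples is within $1/n$ of the mean of $P$ in every coordinate.
3. For every $v$, at most a $1/(3n^2)$ fraction of the ordered pairs $(X^a,X^b)$ are $v$-bad.

To see Item 3, fix $v$. McDiarmid's inequality bounds the failure probability by $e^{-\Omega(N/n^4)}$. Badness is a linear threshold condition in $n^2$ features on a domain of size $4^n$. So there are only $2^{O(n^3)}$ distinct sets of bad pairs, and a union bound applies.

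**The filter.** Start with weights $u_a=1/N$, and let $M=\sum_{a,b}u_au_b(x^a-x^b)(x^a-x^b)^\top$. Stop if
$$M\preceq\Lambda\operatorname{diag}(M)+I/n. \tag{1}$$
Otherwise take a unit vector $v$ that violates (1). Let $\sigma_a$ be the total weight of those $b$ for which $(x^a,x^b)$ is $v$-bad. Multiply each positive $u_a$ by $1-\sigma_a/\sigma_{\max}$, where the maximum is over indices of positive weight, and repeat. Each round sets a weight to zero, so there are at most $N$ rounds.

Consider one round. Since $\langle v,x-y\rangle^2\le n$, the $v$-bad ordered pairs have total weight more than $1/n^2$. Write this total as $s_0+2s_1+s_2$. Here $s_0$, $2s_1$ and $s_2$ come from pairs with zero, one and two indices in $\mathcal O$, respectively. Item 3 gives $3s_0\le s_0+2s_1+s_2$, so $s_0\le s_1+s_2$.

The weights removed outside and inside $\mathcal O$ are proportional to $s_0+s_1$ and $s_1+s_2$. The former is thus at most twice the latter. It follows that weight at least $47/50$ remains outside $\mathcal O$ at the end.

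**The mean.** Let $R_0$ be the empirical law of the clean examples. Let $R_1$ be the normalized final weighting, and let $R'$ be its normalized part outside $\mathcal O$. Then $R'\le2R_0$ and $R'\le2R_1$.

If the weights have total $U$, then $M$ equals $2U^2$ times the covariance matrix. The clean sample also satisfies (1), by Item 3. Hence both $R_0$ and $R_1$ satisfy $\operatorname{Cov}\preceq\Lambda\operatorname{diag}(\operatorname{Cov})+I/n$.

Let $\xi$ be the mean of either of them, and let $\xi'$ be the mean of $R'$. For all $v$,
$$\langle v,\xi'-\xi\rangle^2\le\mathbb E_{R'}\langle v,x-\xi\rangle^2\le2\sum_iv_i^2\bigl(\Lambda\xi_i(1-\xi_i)+1/n\bigr).$$
Optimizing over $v$ gives
$$\sum_i\frac{(\xi'_i-\xi_i)^2}{\Lambda\xi_i(1-\xi_i)+1/n}\le2.$$
Let $\bar\xi$ be $\xi$ clipped to $[1/n,1-1/n]$. Then $|\bar\xi_i-\xi_i|\le1/n$ and $\bar\xi_i(1-\bar\xi_i)\ge\max\{\xi_i(1-\xi_i),1/(2n)\}$. Therefore
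$$\sum_i\frac{(\xi'_i-\bar\xi_i)^2}{\bar\xi_i(1-\bar\xi_i)}=O(\log n). \tag{2}$$

We output the product distribution $\mu$ whose mean is the clipped mean of $R_1$. To compare it with $\mu^\star$, we use the metric
$$\rho(a,b)^2=\sum_i\Bigl[(\sqrt{a_i}-\sqrt{b_i})^2+(\sqrt{1-a_i}-\sqrt{1-b_i})^2\Bigr].$$
Each summand is a squared Hellinger distance between Bernoulli laws. It is at most their $\chi^2$-divergence, at most their KL divergence, and at most $2|a_i-b_i|$. This gives three bounds.

- By (2), the clipped means of $R_0$ and $R_1$ are both within $O(\sqrt{\log n})$ of $\xi'$.
- By Item 2, the clipped mean of $R_0$ is within $2$ of the mean of $P$.
- The means of $P$ and $\mu^\star$ are within $\sqrt{c\log n}$, because $\sum_i\mathrm{KL}(P_i\|\mu_i^\star)\le\mathrm{KL}(P\|\mu^\star)\le c\log n$.

So the distance $\rho$ between the means of $\mu$ and $\mu^\star$ satisfies $\rho^2=O(\log n)$.

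**The density ratio.** Put $s=1/\log n$. For $0\le y\le n$,
$$y^{1+s}-1-(1+s)(y-1)\le11(\sqrt y-1)^2.$$
Indeed, the left side is at most $(y-1)^2$ for $y\le4$, and at most $ey$ for $4\le y\le n$. Apply this to $y=\mu_i^\star(x_i)/\mu_i(x_i)$, average over $\mu_i$, and multiply over $i$. We obtain
$$\mathbb E_{\mu^\star}(\mu^\star/\mu)^s\le e^{11\rho^2}=n^{O(1)}.$$
By Lemma 2 and Markov's inequality,
$$\Pr_P[P>K\mu]\le n^c\Pr_{\mu^\star}[\mu^\star/\mu>Kn^{-c}]\le n^{O(1)}K^{-s}.$$
This is at most $\eta$ for the stated $K$. ∎

### 5.3 Marginals on Random Blocks Have Low Degree

A probability density bounded by $K$ may have $L^2$ norm $\sqrt K$. Its $L^p$ norm, however, is bounded when $p-1$ is about $1/\log K$. We therefore need an approximation result for $p$ close to $1$. Set $C_0=54$.

**Lemma 4 (Low-Degree Marginals).** *Let $\mu$ be a product distribution, let $q\ge2$, and let $1/p+1/q=1$. For every function $g$ and every $d\ge0$:*

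*(a) If $T$ is $t$-random with $t\le1/(4C_0q)$, then*
$$\mathbb E_T\|(g-\Pi_dg)_T\|_1\le(C_0qt)^{d/2}\|g\|_p.$$

*(b) $\|\Pi_dg\|_p\le2(C_0q)^d\|g\|_p$.*

*Proof.* For $a,b\in\mathbb C$, define
$$\Delta(a,b)=|a+b|^p-|a|^p-p|a|^{p-2}\operatorname{Re}(\bar ab),\qquad G(a,b)=|b|^2(|a|+|b|)^{p-2},$$
extended by continuity at $a=0$. We claim that
$$\tfrac{p-1}2\,G(a,b)\le\Delta(a,b)\le27\,G(a,b). \tag{3}$$

The Hessian of $y\mapsto|y|^p$ on $\mathbb R^2$ has eigenvalues $p(p-1)|y|^{p-2}$ and $p|y|^{p-2}$. Its singularity at $0$ is integrable along segments. Taylor's formula with integral remainder gives the lower bound, since $|y|\le|a|+|b|$ on the segment from $a$ to $a+b$.

If $|b|\le|a|/2$, then $|y|\ge(|a|+|b|)/3$ on that segment, and the same formula gives $\Delta\le3G$. Otherwise $\Delta\le3(|a|+|b|)^p\le27G$. This proves (3).

Let $t\le1/(C_0q)$ and $R=(C_0qt)^{-1/2}\ge1$. Let $z\in\mathbb C$ with $|z|=R$. Since $G(a,zb)\le R^2G(a,b)$ and $p-1\ge1/q$, inequality (3) gives $t\Delta(a,zb)\le\Delta(a,b)$. So for a complex random variable $b$ with mean zero,
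$$(1-t)|a|^p+t\,\mathbb E|a+zb|^p=|a|^p+t\,\mathbb E\Delta(a,zb)\le\mathbb E|a+b|^p. \tag{4}$$

Let $E_i$ denote averaging over coordinate $i$. Apply the operators $E_i+z\mathbf 1[i\in T](\mathrm{Id}-E_i)$ to $g$, one after another. By (4), with the other coordinates fixed, no step increases the expected $p$-th power of the norm. Therefore
$$\mathbb E_T\Bigl\|\sum_jz^j(g^{=j})_T\Bigr\|_p^p\le\|g\|_p^p .$$
Extract the coefficient of $z^j$ by averaging over the circle $|z|=R$. The triangle inequality gives
$$\bigl(\mathbb E_T\|(g^{=j})_T\|_p^p\bigr)^{1/p}\le R^{-j}\|g\|_p. \tag{5}$$

In Part (a) we have $R\ge2$, and the claim follows by summing (5) over $j>d$.

For Part (b), take $t=1/(C_0q)$, so that $R=1$. Since $\mathbb E_T(g^{=j})_T=t^jg^{=j}$, inequality (5) gives $\|g^{=j}\|_p\le(C_0q)^j\|g\|_p$. Now sum over $j\le d$. ∎

### 5.4 Estimating the Marginals Robustly

In this subsection $P$ need not come from a halfspace. Let $\mu$ be a known product distribution with means in $[\kappa,1-\kappa]$, and assume that
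$$\mathrm{TV}(D,P)\le\eta,\qquad\Pr_P[P>K\mu]\le\eta.$$
Put $g=P/\mu$ and $\widetilde g=\min\{g,D/\mu,K\}$. Then $\|g-\widetilde g\|_1\le2\eta$. For conjugate exponents $p,q$, we also have $\|\widetilde g\|_p\le K^{1/q}$.

**Proposition 5 (Robust Marginals).** *Let $d,r\ge1$ be integers, and let $q\ge2r$, $m\ge4C_0q$ and $A,H\ge1$. Put $k=2rd$ and $\tau=(C_0q/m)^{d/2}$. Suppose that:*

*(i) some function $\nu$ satisfies $\Pi_k\nu=\Pi_k\widetilde g$, $\|\nu\|_1\le A$ and $\|\nu\|_\infty\le H$;*

*(ii) $\tau K^{1/q}\le\eta$ and $H\tau^q\le1$.*

*Let $W=(n/(\kappa\eta))^{Ck}$, where $C$ is a sufficiently large absolute constant. From examples of $D$, one can compute in time $\operatorname{poly}(W,H)$ a polynomial $h$ with at most $W$ terms and $\|h\|_\infty\le W$. With probability at least $0.99$, it satisfies*
$$\mathbb E_T\|h_T-g_T\|_1=O\bigl(\eta^{1-1/(2r)}A^{1/(2r)}\bigr),$$
*where $T$ is $(1/m)$-random.*

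The algorithm needs the numbers $A$ and $H$, but not the function $\nu$.

*Proof.* Let $\mathcal P$ be the set of polynomials of degree at most $d$ whose coefficients in the basis $(\chi_S)$ lie in $[-1,1]$. Since $|\chi_S|\le\kappa^{-|S|/2}$, we can choose $C$ so that $W$ bounds the following quantities:

- the sum $\sum_{|S|\le k}\|\chi_S\|_\infty^2$;
- the sup norm of $\Phi^{2r}$, and the sum of the absolute values of its coefficients, for all $\Phi\in\mathcal P$;
- the Lipschitz constant of $\Phi(x)^{2r}$ as a function of the coefficients of $\Phi\in\mathcal P$, in the maximum norm.

**The linear program.** Draw $x^1,\dots,x^N\sim D$ and $y^1,\dots,y^N\sim\mu$, where $N=\operatorname{poly}(W,H)$. Find $u_a\in[0,1/N]$ and $v_a\in[-H/N,H/N]$ such that
$$\sum_au_a\ge1-3\eta,\qquad\sum_a|v_a|\le2A,$$
$$\Bigl|\sum_au_a\chi_S(x^a)-\sum_av_a\chi_S(y^a)\Bigr|\le\frac{2\eta}W\qquad\text{for all }|S|\le k.$$
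Output $h=h^u$, where
$$h^u=\sum_{|S|\le d}\Bigl(\sum_au_a\chi_S(x^a)\Bigr)\chi_S .$$

**Feasibility.** Consider the weights
$$u_a^\star=\frac{\widetilde g(x^a)\mu(x^a)}{N\,D(x^a)},\qquad v_a^\star=\frac{\nu(y^a)}N .$$
For these weights, both sums in the constraint for $S$ have expectation $\mathbb E_\mu[\widetilde g\chi_S]$. By Hoeffding's inequality, with probability at least $0.995$, all these sums are within $\eta/W$ of their expectations and the first two constraints hold. On this event the program is feasible, and
$$\|h^{u^\star}-\Pi_d\widetilde g\|_1\le\eta. \tag{6}$$

Let $\omega(s)=\max\{s^{2r}-4^r,0\}$. Apply Hoeffding's inequality on a net of $\mathcal P$ with mesh $1/(4HW)$. With probability at least $0.995$, this gives
$$\frac1N\sum_a\omega(\Phi(y^a))\le\mathbb E_\mu\,\omega(\Phi)+\frac1H\qquad\text{for all }\Phi\in\mathcal P. \tag{7}$$
We condition on both events.

**A single test function.** Fix any feasible $(u,v)$. For each set $T$, let $\psi^T$ be the sign of $(h^u-h^{u^\star})_T$, which is a function of $x_T$. Define
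$$\Psi=\mathbb E_T\,\psi^T,\qquad\Phi=\Pi_d\Psi .$$
Then $|\Psi|\le1$, so $\Phi\in\mathcal P$. Moreover,
$$\mathbb E_T\|(h^u-h^{u^\star})_T\|_1=\mathbb E_\mu[\Psi\,(h^u-h^{u^\star})]=\sum_a(u_a-u_a^\star)\Phi(x^a). \tag{8}$$

Averaging over $T$ has made $\Psi$ nearly a polynomial of degree $d$. Indeed, for every function $\varphi$, Lemma 4(a) gives
$$\mathbb E_\mu[(\Psi-\Phi)\varphi]=\mathbb E_T\mathbb E_\mu[\psi^T(\varphi-\Pi_d\varphi)_T]\le\tau\|\varphi\|_p .$$
By duality, $\|\Psi-\Phi\|_q\le\tau$.

Wherever $\omega(\Phi)>0$ we have $|\Phi|>2$, and hence $|\Phi-\Psi|\ge|\Phi|/2>1$. Since $q\ge2r$, it follows that $\mathbb E_\mu\,\omega(\Phi)\le4^r\tau^q$.

The polynomial $\Phi^{2r}$ has degree at most $k$, and $\Phi^{2r}\le4^r+\omega(\Phi)$. The constraints of the program, (7) and (ii) therefore give
$$\sum_au_a\Phi(x^a)^{2r}\le1+\sum_a|v_a|\Phi(y^a)^{2r}\le1+2A\,4^r+H\,4^r\tau^q+1\le5A\,4^r .$$
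The same bound holds for $u^\star$.

Both $u$ and $u^\star$ are within $3\eta$ of the uniform weights in $\ell_1$. By Hölder's inequality, (8) is at most
$$(6\eta)^{1-1/(2r)}\,(10A\,4^r)^{1/(2r)}. \tag{9}$$

Finally, Lemma 4(a) and (ii) give $\mathbb E_T\|(\Pi_d\widetilde g-\widetilde g)_T\|_1\le\eta$. Combining this with (6), (9) and $\|g-\widetilde g\|_1\le2\eta$ completes the proof. ∎

### 5.5 From Marginals to a Sampler

For use in Result III, we allow a general product distribution $\pi$ in place of the uniform one.

**Proposition 6 (Merging).** *Let $\pi$ and $\mu$ be known product distributions with full support. Let $L$ be a halfspace language with $\pi(L)\ge\alpha_0$, where $\alpha_0$ is known. Put $P=\pi(\cdot\mid L)=g\mu$, and assume $\mathrm{TV}(D,P)\le\eta$.*

*Suppose we are given a partition $T_1,\dots,T_m$ of $[n]$, where $m$ is a power of two and empty blocks are allowed. Suppose we are also given a polynomial $h$ with at most $W$ terms and $\|h\|_\infty\le W$. Let*
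$$\mathcal E=\sum_j\|h_{T_j}-g_{T_j}\|_1.$$
*From examples of $D$, one can compute in time $\operatorname{poly}(n,m,W,1/\eta,\log(1/\alpha_0))$ a function $F$ and a sampler with law $Q$. Both can be evaluated within the same time bound. With probability at least $0.99$,*
$$\mathbb E_\pi\Bigl|F-\frac{\mathbf 1_L}{\pi(L)}\Bigr|=O(m\mathcal E+m^2\eta)\qquad\text{and}\qquad\mathrm{TV}(Q,P)=O(m\mathcal E+m^2\eta).$$

*Proof.* In this proof, $\|\cdot\|$ denotes the norm of $L^1(\pi)$. Place the blocks at the leaves of a complete binary tree, and identify each node with the union of its blocks. For a node $T$, let $F_T^\star=P_T/\pi_T$, which is at most $1/\alpha_0$.

Put $\delta=\eta/m$, and define the grid
$$\mathcal G=\{0\}\cup\bigl(\{\delta(1+\delta)^j:j\ge0\}\cap[0,1/\alpha_0]\bigr).$$
It has polynomial size. Let $[y]$ be the largest element of $\mathcal G$ that is at most $y$. Truncating at $1/\alpha_0$ does not increase the distance to $F_T^\star$, so every $F\ge0$ satisfies
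$$\|[F]-F_T^\star\|\le(1+\delta)\|F-F_T^\star\|+2\delta. \tag{10}$$

At each node we construct a function $F_T:\{0,1\}^T\to\mathcal G$, with error $\varepsilon_T=\|F_T-F_T^\star\|$. Its *states* are the nonempty sets $\{F_T=z\}$ with $z>0$. For each state $V$ we store an estimate $\widehat\pi(V)$ of $\pi_T(V)$.

**Leaves.** Start with $F_T=[(h_T)_+\,\mu_T/\pi_T]$. By (10), its error is at most $(1+\delta)\|h_T-g_T\|_1+2\delta$.

On the set $V=\{F_T=z\}$ we have $z\pi_T\le W\mu_T$. Draw $x\sim\mu_T$, and accept it with probability $\mathbf 1_V(x)\,z\pi_T(x)/(W\mu_T(x))$. The acceptance probability is $z\pi_T(V)/W$, and an accepted point has law $\pi_T(\cdot\mid V)$.

Let $\beta=\delta/|\mathcal G|$. By repeating this experiment, estimate each $z\pi_T(V)$ to additive accuracy $\delta\beta$. If the estimate is below $2\beta$, reset $F_T$ to zero on $V$. These resets increase $\varepsilon_T$ by at most $3\delta$ in total. Each remaining state has $\widehat\pi(V)/\pi_T(V)\in[1-\delta,1+\delta]$ and acceptance probability at least $\beta/W$.

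**Internal nodes.** Let $T$ have children $T'$ and $T''$. A *cell* is a product $Z=V'\times V''$ of states of the two children. Set $\widehat\pi(Z)=\widehat\pi(V')\widehat\pi(V'')$.

There are at most $|\mathcal G|^2$ cells. So polynomially many fresh examples give empirical frequencies $\widehat D(Z)$ with $\sum_Z|\widehat D(Z)-D(Z)|\le\eta$. Define
$$F_T=[\widehat D(Z)/\widehat\pi(Z)]\quad\text{on each cell }Z,$$
and $F_T=0$ outside the cells. For a state $V$ of $T$, let $\widehat\pi(V)$ be the sum of $\widehat\pi(Z)$ over its cells.

With probability at least $0.99$, all estimates in the tree have the stated accuracy. By induction, all ratios $\widehat\pi/\pi$ then lie between $(1-\delta)^m$ and $(1+\delta)^m$. So they equal $1\pm O(\eta)$.

**The error of one merge.** Let $x,x'\in\{0,1\}^{T'}$ with $\langle w_{T'},x\rangle\le\langle w_{T'},x'\rangle$. Every completion of $x'$ in $L$ is also a completion of $x$. So $F_T^\star(x,y)\ge F_T^\star(x',y)$ for all $y\in\{0,1\}^{T''}$. Hence, for every pair $x,x'$,
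$$\mathbb E_{y\sim\pi_{T''}}|F_T^\star(x,y)-F_T^\star(x',y)|=|F_{T'}^\star(x)-F_{T'}^\star(x')|. \tag{11}$$

Let $\mathcal A'$ be the operator that averages over $x_{T'}$ within its state, according to $\pi$, and returns zero where $F_{T'}=0$. Define $\mathcal A''$ in the same way. Both are contractions on $L^1(\pi)$. By (11),
$$\|F_T^\star-\mathcal A'F_T^\star\|\le\mathbb E_\pi\bigl[F_{T'}^\star\mathbf 1[F_{T'}=0]\bigr]+\sum_{V'}\pi_{T'}(V')\,\mathbb E_{x,x'\sim\pi_{T'}(\cdot\mid V')}|F_{T'}^\star(x)-F_{T'}^\star(x')|.$$
The right side is at most $2\varepsilon_{T'}$, because $F_{T'}$ is constant on each state. Therefore
$$\|F_T^\star-\mathcal A'\mathcal A''F_T^\star\|\le2\varepsilon_{T'}+2\varepsilon_{T''}.$$

The function $\mathcal A'\mathcal A''F_T^\star$ equals $P(Z)/\pi_T(Z)$ on each cell $Z$, and vanishes elsewhere. Its distance from our estimate before rounding is
$$\sum_Z\Bigl|P(Z)-\widehat D(Z)\frac{\pi_T(Z)}{\widehat\pi(Z)}\Bigr|=O(\eta).$$
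Together with (10), this gives
$$\varepsilon_T\le2(1+\delta)(\varepsilon_{T'}+\varepsilon_{T''})+O(\eta).$$
The tree has depth $\log_2m$, and $(1+\delta)^{\log_2m}\le2$. Unrolling the recursion gives $\varepsilon_{[n]}=O(m\mathcal E+m^2\eta)$. We take $F=F_{[n]}$.

**The sampler.** At the root, choose a state $V=\{F=z\}$ with probability proportional to $z\widehat\pi(V)$. Within a chosen state, pick a cell with probability proportional to $\widehat\pi(Z)$, and continue independently in the two children. At the leaves, use the rejection sampler described above. (If the root has no state, then $\varepsilon_{[n]}=1$ and any sampler will do.)

The probabilities telescope. The output law is proportional to $F(x)\pi(x)$ times the product of the ratios $\widehat\pi(V)/\pi_T(V)$ over the leaf states containing $x$. This product is $1\pm O(\eta)$, so the law is within $O(\varepsilon_{[n]}+\eta)$ of $P$. Stopping each rejection sampler after $\lceil(W/\beta)\log(m/\eta)\rceil$ trials adds at most $\eta$. ∎

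**Remark (No Learning Oracles).** With singleton blocks, the marginals can be estimated directly. Proposition 6 alone then gives error $O(n^2\eta)$. This is a proof of the realizable theorem of [DDS15] that uses neither an online nor an SQ learner. The purpose of Sections 5.2–5.4 is to replace the $n$ blocks by far fewer.

### 5.6 The Learning Guarantees

We run Proposition 5, and then assign each coordinate independently to one of $m$ blocks. Each block is $(1/m)$-random. By Markov's inequality, with probability at least $0.99$ we have $\mathcal E\le100m\,\mathbb E_T\|h_T-g_T\|_1$. Proposition 6 then has error
$$O\bigl(m^2\,\eta^{1-1/(2r)}A^{1/(2r)}\bigr). \tag{12}$$
Including Proposition 3, the total failure probability is at most $0.04$.

It remains to choose the parameters. In Theorems 7 and 8, $\pi$ is uniform, $\alpha_0=2^{-n}$ and $\kappa=1/n$, and we take $\mu$ and $K$ from Proposition 3.

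**Theorem 7.** *For every fixed $\gamma\in(0,1)$, there is an algorithm that robustly learns to sample halfspace languages in time $(n/\eta)^{O(1/\gamma^2)}$, with error at most*
$$C_\gamma\,\eta^{1-\gamma}(\log n)^{O(1/\gamma)}.$$
*Here $C_\gamma$ depends only on $\gamma$.*

*Proof.* Take $d=\lceil16/\gamma\rceil$ and $r=\lceil2/\gamma\rceil$. This determines $k$ and $W$. Put $q=\max\{2r,\log K,\log W\}$, and let $m$ be the least power of two with
$$m\ge C_0q\cdot\max\{4,(e/\eta)^{2/d}\}. \tag{13}$$
Then $\tau\le\eta/e$.

Use $\nu=\Pi_k\widetilde g$. Since $\|\widetilde g\|_1\le1$, we have $\|\nu\|_\infty\le W$, so we may take $H=W$. By Lemma 4(b) and $K^{1/q}\le e$, we may take $A=2e(C_0q)^k$. Condition (ii) holds because $K^{1/q}\le e$ and $H\le e^q$.

Since $4/d+1/(2r)\le\gamma/2$, the bound (12) is $O_\gamma(q^{d+2}\eta^{1-\gamma/2})$. We have $q=O_\gamma(\log^2n\cdot\log(1/\eta))$, and the power of $\log(1/\eta)$ is $O_\gamma(\eta^{-\gamma/2})$. The running time is polynomial in $W$ and $m$. ∎

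**Theorem 8.** *There is an algorithm that robustly learns to sample halfspace languages in time $(n/\eta)^{O(\log^2(n/\eta))}$, with error $O(\eta\log^2(1/\eta))$.*

*Proof.* Use $\nu=\widetilde g$, $A=1$ and $H=K$. Take $r=\lceil\log(1/\eta)\rceil$ and $q=2r$. Let $m$ be the least power of two that is at least $4C_0q$, and let
$$d=\lceil\log_2(1/\eta)+(\log_2K)/q\rceil .$$
Then $\tau\le2^{-d}\le\eta K^{-1/q}$, which gives both parts of (ii).

Since $\eta^{-1/(2r)}\le\sqrt e$, the bound (12) is $O(\eta\log^2(1/\eta))$. The running time follows from $k=qd=O(\log^2(1/\eta)+\log K)=O(\log^2(n/\eta))$. ∎

**Theorem 9.** *Fix $\gamma\in(0,1)$. Let $\pi$ be any known product distribution on $\{0,1\}^n$, and let $f$ be the indicator of an unknown halfspace. Suppose that labeled examples are drawn from a distribution within total variation distance $\eta$ of the law of $(x,f(x))$, where $x\sim\pi$. In time $(n/\eta)^{O(1/\gamma^2)}$, one can compute a classifier $\widehat f$ such that, with probability at least $9/10$,*
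$$\Pr_\pi[\widehat f\ne f]=O_\gamma(\eta^{1-\gamma}).$$

*Proof.* Discard the coordinates whose means lie outside $[\eta/n,1-\eta/n]$, and fix them in $f$ to their more likely values. This changes $f$ on a set of mass at most $\eta$. We may therefore assume $\kappa=\eta/n$, with contamination $2\eta$.

Let $\alpha=\Pr_\pi[f=1]$. Estimate it from the labels, so that $|\widehat\alpha-\alpha|\le3\eta$ with probability at least $0.99$. If $\widehat\alpha\le1000\eta$, output $\widehat f=0$.

Otherwise, the law of the positive examples is within $4\eta/\alpha\le\eta':=5\eta/\widehat\alpha$ of $P=\pi(\cdot\mid f=1)$. Note that $\eta\le\eta'\le1/100$. Apply Propositions 5 and 6 at contamination $\eta'$, with
$$\mu=\pi,\qquad\alpha_0=\eta,\qquad K=H=1/\eta,\qquad\nu=\widetilde g,\qquad A=1.$$
Take $d$ and $r$ as in Theorem 7, put $q=\max\{2r,\log(1/\eta)\}$, and choose $m$ by (13) with $\eta'$ in place of $\eta$. Both conditions of Proposition 5 hold. By (12), we obtain a function $F$ with
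$$\varepsilon:=\mathbb E_\pi|F-f/\alpha|=O_\gamma\bigl(\log^2(1/\eta)\,(\eta/\alpha)^{1-\gamma/2}\bigr).$$

Output $\widehat f=\mathbf 1[F\ge1/(2\widehat\alpha)]$. Every misclassified point has $|F-f/\alpha|\ge1/(3\alpha)$. So the classification error is at most $3\alpha\varepsilon=O_\gamma(\eta^{1-\gamma})$. ∎

## 6 Conclusion

Halfspace languages can be efficiently learned to sample from contaminated data, even when their mass is exponentially small. The main question we leave open is whether a constant contamination rate can be tolerated in polynomial time. In our approach, the obstacle is that $\log K$ grows with $n$, so either the number of blocks or the degree must grow too. It is also open whether the same guarantees can be achieved by a learner that outputs a halfspace.

Proposition 5 applies to every distribution that is approximately dominated by a known product distribution. A replacement for the nesting identity (11) would therefore be the main step towards other classes of languages with this property.
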